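\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\renewcommand{\L}{\mathcal L}
\newcommand{\cB}{\mathcal B}
\newcommand{\cA}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\begin{frontmatter}

\title{Exactly reachable points of stochastic differential equations with Lipschitz noise in the control channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the points $y$ to which the equation $dX+A(t)X\,dt=\sigma(X)\,dW+B(t)u\,dt$, with $\sigma$ Lipschitz, can be steered within a given time by controllers with square integrable paths. If $B(t)$ is surjective, these are exactly the points with $\rank\sigma(y)\le1$. They are reached with probability at least $1-Ce^{-c\rho}$ by a feedback bounded by $\rho$, and with probability one by a controller whose supremum norm has all moments. All other points are almost surely missed. In this case we also find the best worst-case constant in the exponent. The criterion is extended to systems which satisfy the Kalman rank condition, provided that the range of $B(t)$ is constant and contains the noise and the time dependent part of $A(t)$.
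\end{abstract}

\begin{keyword}
stochastic equation\sep controllability\sep bounded feedback\sep polar point
\MSC[2020] 60H10\sep 93B05\sep 93B52
\end{keyword}
\end{frontmatter}

\section{Introduction}
We study, on a fixed interval $[0,T]$, the controlled It\^o equation
\begin{equation}\label{sys}
dX+A(t)X\,dt=\sigma(X)\,dW+B(t)u\,dt,\qquad X(0)=x\in\R^n,
\end{equation}
where $W$ is a $d$-dimensional Wiener process, under the following hypotheses.
\begin{enumerate}[(i)]
\item $\sigma\colon\R^n\to\L(\R^d,\R^n)$ is Lipschitz, and $A(t)\in\L(\R^n)$, $B(t)\in\L(\R^m,\R^n)$ are continuous in $t$.
\item The range $\cB$ of $B(t)$ does not depend on $t$, and
\[
\cB+A(0)\cB+\dots+A(0)^{n-1}\cB=\R^n.
\]
\item The ranges of $\sigma(\xi)$ and of $A(t)-A(0)$ lie in $\cB$ for all $\xi$ and $t$.
\end{enumerate}
Hypotheses (ii) and (iii) hold automatically if, for some $\gamma>0$,
\begin{equation}\label{onto}
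B(t)B^*(t)\ge\gamma^2I,\qquad t\in[0,T].
\end{equation}
A \emph{controller} is a process $u$, progressively measurable for the augmented filtration of $W$, with $\int_0^T|u|^2dt<\infty$ a.s. For the corresponding solution $X$ and a target $y\in\R^n$ we set
\[
\tau=\inf\{t\in[0,T]:X(t)=y\},\qquad\inf\emptyset=\infty .
\]

\paragraph{Problem 1} Find all $y$ for which $\P(\tau\le T)$ can be made positive, close to one, or equal to one, and estimate the size of the controllers needed.

\medskip
Barbu and Tubaro \cite[Theorem 2.1]{BT} proved that if \eqref{onto} holds and $\sigma(y)=0$, then the relay controller
\begin{equation}\label{relay}
u(t)=-\rho\,\frac{B^*(t)(X(t)-y)}{|B^*(t)(X(t)-y)|},\qquad t<\tau,
\end{equation}
gives $\P(\tau>T)\le C/\rho$. Theorem \ref{main} below replaces $\sigma(y)=0$ by a necessary and sufficient condition, which under \eqref{onto} reads $\rank\sigma(y)\le1$. It also weakens \eqref{onto} to (ii)--(iii), improves $C/\rho$ to $Ce^{-c\rho}$ with a different feedback, and gives probability one when the bound on $u$ is allowed to be random. Under \eqref{onto}, Theorem \ref{sharp} gives the best worst-case exponent and shows that \eqref{relay} attains it when $\sigma(y)=0$.

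Most earlier results concern linear noise, starting with Peng \cite{P}. Under \eqref{onto}, Wang, Yang, Yong and Yu \cite[Theorem 3.2]{WYYY} reach random targets with controllers which are only integrable in time. For constant coefficients, L\"u and Wang \cite{LW} recently characterized exact null controllability by a rank condition, without assuming (iii). For nonlinear noise, Li and Krstic \cite{LK} steer strict-feedback systems to the origin in mean square at a prescribed time, and Lyapunov criteria for finite-time stability are given in \cite{YYK}. In these last three works the target is an equilibrium at which the noise vanishes. In the opposite direction, the nonattainability of points by uncontrolled diffusions with two or more independent noise directions is classical \cite{F,R}, and so is that of the origin by Brownian motion paired with its integral \cite{McK}.

The main new fact here is that a bounded feedback can hit a point where the noise has rank one, even if the noise is nondegenerate at nearby points. Together with versions of the classical obstructions that hold for all controllers, this gives the full criterion. When $\sigma(y)=0$, almost sure steering is known in the settings of \cite{LK,LW}, and our contribution lies in the estimates on the size of $u$. Our construction uses Korobov's controllability function \cite{K,KS} and, as in \cite{LK}, gains that blow up at the final time. The use of a concave Lyapunov function to profit from the noise is also known; see, for example, \cite{YYK}.

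\section{The main result}
Let $E$ be the range of $\sigma(y)$. The condition on the target is
\begin{equation}\label{cond}
\sigma(y)=0,\qquad\text{or}\qquad \dim E=1\ \text{ and }\ A(0)(y+E)\subset\cB .
\end{equation}
In other words, $y+E$ is either a point or a line made of equilibria of the deterministic control system. Under \eqref{onto} this means $\rank\sigma(y)\le1$. We put $\nu=1$ if $\sigma(y)=0$, and $\nu=3$ otherwise.

\begin{Theorem}\label{main}
Assume {\rm(i)--(iii)}, and let $x,y\in\R^n$, $x\ne y$.
\begin{enumerate}[\rm(a)]
\item If \eqref{cond} holds, then for each $\rho>0$ there is a feedback controller $u(t)=\Phi(t,X(t))$, $t<\tau\wedge T$, with $|\Phi|\le\rho$, such that
\begin{equation}\label{est}
\P(\tau\le T)\ge1-C\exp\Big(-\frac{c\,\rho}{(1+|x-y|)^{\nu}}\Big).
\end{equation}
The map $\Phi$ depends on $\rho$ and $|x-y|$. The constants $C,c>0$ are independent of $\rho$ and $x$.
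\item If \eqref{cond} holds, there is a controller such that $\P(\tau\le T)=1$ and
\begin{equation}\label{mom}
\E\exp\big(\|u\|_{L^\infty(0,T)}^{\alpha}\big)<\infty\qquad\text{for all }\alpha\in(0,1).
\end{equation}
\item If \eqref{cond} fails, then $\P(\tau\le T)=0$ for every controller.
\item If $\sigma(y)=0$, then {\rm(a)} and {\rm(b)} hold with the event $\{X(T)=y\}$ in place of $\{\tau\le T\}$, the feedback being applied on all of $[0,T)$. If $\sigma(y)\ne0$, then $\P(X(T)=y)=0$ for every controller.
\end{enumerate}
\end{Theorem}

Section \ref{sec:onto} shows that, in general, the exponent in \eqref{est} cannot grow faster than linearly in $\rho$, and that $\alpha=1$ is not allowed in \eqref{mom}. Section \ref{sec:ex} shows that (iii) cannot be omitted.

The role of rank one can be seen by scaling. If the coordinate of $X-y$ along $E$ has size $r$, the noise brings it to zero in a time of order $r^2$. Since $\sigma$ is Lipschitz, the other coordinates meanwhile feel a noise of intensity $O(r)$, which moves them by $O(r^2)$. A controller bounded by $\rho$ moves them by $\rho r^2$, so for large $\rho$ it dominates this noise at all small scales.

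Throughout, $|\cdot|$ is the Euclidean or Hilbert--Schmidt norm. The letters $C,c$ denote positive constants which may change from line to line. Unless stated otherwise, they depend only on $A,B,\sigma,y,T$.

\section{Proof of Theorem \ref{main}}
We first put the system in normal form. By (ii) and Brunovsk\'y's theorem \cite{Br}, $\R^n$ has a basis $\{e_{j,i}:1\le j\le p,\ 1\le i\le k_j\}$ such that the $e_{j,1}$ span $\cB$ and the range of $A(0)+J$ lies in $\cB$, where
\[
Je_{j,i}=e_{j,i+1}\quad(i<k_j),\qquad Je_{j,k_j}=0 .
\]
The range of $J$ meets $\cB$ only at $0$. Hence the second alternative in \eqref{cond}, which we call the \emph{rank one case}, means
\[
\dim E=1,\qquad Jy=0,\qquad JE=\{0\}.
\]
In that case $E\subset\cB\cap\ker J=\operatorname{span}\{e_{j,1}:k_j=1\}$. Changing the basis of this subspace, we may assume that $k_1=1$ and that $\sigma(y)$ is $e_{1,1}$ times a unit row vector.

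In this section we use the equivalent Euclidean norm for which the basis is orthonormal. Let $G\colon\R^p\to\cB$ be the isometry with columns $e_{j,1}$. By (iii), $\sigma=Gg$ with $g$ Lipschitz, and \eqref{sys} becomes
\begin{equation}\label{nf}
dX=(JX+Gv)\,dt+Gg(X)\,dW,\qquad v=G^*\big(B(t)u-(A(t)+J)X\big).
\end{equation}
The matrix $G^*B(t)$ is surjective, so it has a continuous right inverse. Therefore any $v$ is produced by some $u$ with
\begin{equation}\label{uv}
|u|\le C(|v|+|X|).
\end{equation}

Define $He_{j,i}=i\,e_{j,i}$ and $D_s=s^H$ for $s>0$. Then $D_s^{-1}JD_s=J/s$ and $D_s^{-1}G=G/s$. Following \cite{K,KS}, set
\[
F(r)=e^{-rJ}GG^*e^{-rJ^*},\qquad N=\int_0^1(1-r)F(r)\,dr,\qquad N_1=\int_0^1F(r)\,dr .
\]
Since $(J,G)$ is controllable, $0<N\le N_1$. We have $F'=-JF-FJ^*$ and $rF'=HF+FH-2F$, so integration by parts gives $JN+NJ^*=GG^*-N_1$ and $HN+NH=N_1$. Thus $P=N^{-1}$ satisfies
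\begin{equation}\label{kor}
M:=PH+HP\ge P,\qquad PJ+J^*P-PGG^*P=-M .
\end{equation}

The proof rests on three propositions about \eqref{nf}. The first brings the state close to the target.

\begin{Proposition}\label{approach}
Let $0<h\le T$, $\Gamma\ge1$ and $\kappa>0$. Put $a=0$ if $\sigma(y)=0$, and $a=\Gamma^{-2}$ otherwise. On $[0,h)$ consider the affine feedback
\begin{equation}\label{fb1}
v=-(s+a)\Big(\frac1{2s}+\frac\kappa\Gamma\Big)G^*Pz,\qquad z=\frac{s}{s+a}D_s^{-1}\big(X-e^{-sJ}y\big),
\end{equation}
where $s=h-t$. There are $K>1$ and $c>0$, independent of $h,\Gamma,\kappa$, such that $|z(0)|\le\Gamma$ implies
\[
\P\Big(\sup_{t<h}|z(t)|\ge K\Gamma\Big)\le\exp(-c\kappa\Gamma^{-\nu}).
\]
\end{Proposition}

Since $|D_s|\le Cs$ for $s\le T$, the definition of $z$ gives
\begin{equation}\label{dist}
|X-y|\le C(s+a)(1+|z|).
\end{equation}
The second proposition completes the motion in the rank one case.

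\begin{Proposition}\label{capture}
In the rank one case, for each $\eps>0$ there are $\eps'\in(0,\eps)$, $c>0$ and $\kappa_*\ge1$ with the following property. For every $\kappa\ge\kappa_*$ there is a smooth map $\Psi\colon\R^n\setminus\{y\}\to\R^p$ with $|\Psi|\le C\kappa$ such that, if
\[
|D_\kappa(X(0)-y)|\le\eps'\kappa
\]
and $v=\Psi(X)$, then with probability at least $1-e^{-c\kappa}$ the solution reaches $y$ by time $1/\kappa$ without leaving the ball $\{|X-y|<\eps\}$.
\end{Proposition}

The third is a form of the usual Lyapunov test for nonattainability (cf.\ \cite{F}). We write
\[
\cA^vU(\xi)=\langle J\xi+Gv,\nabla U(\xi)\rangle+\tfrac12\tr\big(\sigma\sigma^*(\xi)\nabla^2U(\xi)\big).
\]

\begin{Proposition}\label{test}
Let $Q\ni y$ be compact. For $0<\eps\le\frac14$ let $U_\eps$ be a positive $C^2$ function in a neighbourhood of $Q$. Assume that $U_\eps(y)\to\infty$ as $\eps\to0$ and that, with $C$ independent of $\eps$,
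\begin{equation}\label{super}
\cA^vU_\eps\le C(1+|v|^2)\,U_\eps\quad\text{on }Q,\ \text{ for all }v\in\R^p.
\end{equation}
Then, for every controller, there is a.s.\ no interval $[t_0,t_1]\subset[0,T]$ with $t_0$ rational such that
\[
X([t_0,t_1])\subset Q,\qquad\sup_\eps U_\eps(X(t_0))<\infty,\qquad X(t_1)=y.
\]
\end{Proposition}

We first deduce the theorem and then prove the propositions.

\medskip\noindent\emph{Proof of {\rm(a)}, {\rm(b)} and the first part of {\rm(d)}.}
If $\sigma(y)=0$, let $\Gamma_*=1$. In the rank one case apply Proposition \ref{capture} with $\eps=1$ and let $\Gamma_*=\max\{\kappa_*,2K/\eps'\}$. Suppose that
\begin{equation}\label{param}
\begin{gathered}
\Gamma\ge\max\big\{\Gamma_*,\,|D_h^{-1}(X(0)-e^{-hJ}y)|\big\},\qquad\kappa\ge\Gamma^\nu,\\
\text{and, in the rank one case, }\kappa h>1 .
\end{gathered}
\end{equation}
An \emph{attempt} with parameters $(h,\Gamma,\kappa)$ is the following procedure.

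If $\sigma(y)=0$, apply \eqref{fb1} on $[0,h)$, and abort as soon as $|z|=K\Gamma$. If this never happens, then $X(h)=y$ by \eqref{dist}.

In the rank one case do the same, but only until $s=1/\kappa$. Here $e^{-sJ}y=y$, so at that moment
\[
|D_\kappa(X-y)|=(1+\kappa\Gamma^{-2})|z|\le2K\kappa/\Gamma\le\eps'\kappa .
\]
Then apply $v=\Psi(X)$ until $X=y$. Abort if, before this, $|X-y|$ reaches $1$ or the time reaches $h$.

By Propositions \ref{approach} and \ref{capture}, an attempt is aborted with probability at most
\begin{equation}\label{abort}
2\exp(-c\kappa\Gamma^{-\nu}).
\end{equation}
While \eqref{fb1} is in use, $|v|\le C(\Gamma+a\Gamma/s+\kappa)\le C\kappa$. By \eqref{uv} and \eqref{dist}, throughout the attempt we have
\begin{equation}\label{size}
|X-y|\le C\Gamma,\qquad|u|\le C_1\kappa .
\end{equation}

For (a), take $h=T$, $\kappa=\rho/C_1$ and $\Gamma=C_2(1+|x-y|)$, where $C_2>1/T$ is so large that the first inequality in \eqref{param} holds for all $x$. If $\kappa<\Gamma^\nu$, then \eqref{est} is trivial for a suitable $C$. Otherwise \eqref{param} holds. Let $\Phi$ be the feedback $u$ of the attempt, with the aborts ignored, composed with the projection onto the ball of radius $\rho$. It is bounded, and locally Lipschitz in $X$ for $t<T$, except at $X=y$ while $\Psi$ is in use. So the closed loop equation has a unique strong solution up to $T$ if $\sigma(y)=0$, and up to $\tau\wedge T$ in the rank one case. By \eqref{size} the projection is inactive during the attempt, and \eqref{abort} gives \eqref{est}.

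For (b), we make attempts $j=0,1,\dots$, each starting when the previous one is aborted, and put $u=0$ after the first success. We take
\[
\Gamma_j=\exp\big((j+j_0)^3\big),\qquad\kappa_j=\exp\big((j+j_0)^4\big).
\]
If $\sigma(y)=0$, let $h_j>0$ be the time left until $T$. Then $z$ is given by the same formula in all attempts, and attempt $j+1$ starts with $|z|=K\Gamma_j$. In the rank one case let $h_j=2^{-j-1}T$. Then, by \eqref{size}, attempt $j+1$ starts with $|D_{h_{j+1}}^{-1}(X-y)|\le C2^{nj}\Gamma_j$. In both cases \eqref{param} holds for every attempt if $j_0$ is large enough.

By the strong Markov property and \eqref{abort}, attempt $j$ is made and aborted with probability at most $2\exp(-c\kappa_j\Gamma_j^{-3})$. This tends to $0$, so a.s.\ some attempt succeeds. Hence $\tau\le T$ a.s., and $X(T)=y$ a.s.\ if $\sigma(y)=0$. Moreover,
\[
\E\exp\big(\|u\|_{L^\infty}^\alpha\big)\le e^{(C_1\kappa_0)^\alpha}+2\sum_{j\ge0}\exp\big((C_1\kappa_{j+1})^\alpha-c\kappa_j\Gamma_j^{-3}\big).
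\]
The series converges for $\alpha<1$, because $\log(\kappa_j\Gamma_j^{-3})/\log\kappa_{j+1}\to1$. \qed

\medskip\noindent\emph{Proof of {\rm(c)} and the second part of {\rm(d)}.}
If \eqref{cond} fails, one of the three cases below occurs. In each case we construct $Q$ and $U_\eps$ as in Proposition \ref{test}, and check that on $\{\tau\le T\}$ some interval $[t_0,\tau]$ is of the excluded type. Note that $\tau>0$, since $x\ne y$.

\smallskip\emph{Case 1: $k=\dim E\ge2$.} Choose affine coordinates in which $y=0$ and $\sigma\sigma^*(y)$ is an orthogonal projection $\Pi$ of rank $k$. Let $Q=\{|\xi|\le\frac14\}$ and
\[
r=(|\xi|^2+\eps^2)^{1/2},\qquad\ell=\log(1/r)\ge1,\qquad U_\eps=\ell^{1/2}.
\]
With $w=|\Pi\xi|^2/r^2\in[0,1]$ we have
\[
\tr(\Pi\nabla^2U_\eps)=-\frac{U_\eps}{r^2}\Big(\frac{k-2w}{2\ell}+\frac{w}{4\ell^2}\Big)\le-\frac{U_\eps}{4\ell^2r^2}.
\]
Also $|\nabla U_\eps|+r|\nabla^2U_\eps|\le CU_\eps/(\ell r)$ and $|\sigma\sigma^*(\xi)-\Pi|\le Cr$. Hence
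\[
\frac{\cA^vU_\eps}{U_\eps}\le-\frac1{8\ell^2r^2}+\frac{C(1+|v|)}{\ell r}\le C'(1+|v|^2).
\]
Since $\sup_\eps U_\eps<\infty$ on $Q\setminus\{y\}$, any rational $t_0<\tau$ close to $\tau$ will do.

\smallskip
In the other two cases we use a linear form $\varphi$ vanishing on $\cB$ and a linear form $\chi$ with $|\chi\sigma(y)|^2=\frac34$. We put $S=\varphi(\xi-y)$ and $Y=\chi(\xi-y)$. Along the solution,
\[
dS=\varphi(JX)\,dt,\qquad dY=b\,dt+\chi\sigma(X)\,dW .
\]
On a small closed ball $Q_0$ centred at $y$ we have $|b|\le C(1+|v|)$ and $q:=|\chi\sigma(\xi)|^2\in[\frac58,\frac78]$.

\smallskip\emph{Case 2: $E\ne\{0\}$ and $Jy\ne0$.} Since $Jy\notin\cB$, we can choose $\varphi(Jy)=-1$. Shrink $Q_0$ so that $\omega:=-\varphi(J\xi)\in[\frac{15}{16},\frac{17}{16}]$ on it. Let $Q=Q_0\cap\{S\ge0\}$ and
\[
U_\eps=s^{-1/4}e^{-Y^2/(2s)},\qquad s=S+\eps .
\]
Then $U_\eps(y)=\eps^{-1/4}$ and
\[
\frac{\cA^vU_\eps}{U_\eps}=\frac{\omega-2q}{4s}-\frac{\omega-q}{2}\,\frac{Y^2}{s^2}-b\,\frac Ys\le8b^2 .
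\]
On $\{\tau\le T\}$ the process $S$ decreases strictly to $0$ just before $\tau$. Since $\sup_\eps U_\eps<\infty$ where $S>0$, any rational $t_0<\tau$ close to $\tau$ will do.

If $\sigma(y)\ne0$, the same argument applies to the process $(T-t,X(t))$ and the target $(0,y)$, with $S=T-t$ and $\omega=1$. It gives $\P(X(T)=y)=0$.

\smallskip\emph{Case 3: $Jy=0$ and $JE\ne\{0\}$.} Since $JE\not\subset\cB$, we can choose $\varphi$ and $\chi$ with $\chi=\varphi J$. Then $dS=Y\,dt$. We modify Kolmogorov's kernel for this pair. For $r>0$ let
\[
\Theta=\frac{6(S+rY/2)^2}{r^3}+\frac{Y^2}{2r},\qquad k_r=r^{-5/4}e^{-\Theta},\qquad U_\eps=\int_\eps^\infty k_r\,dr,
\]
and let $Q=Q_0$. One checks that $\Theta_{YY}=4/r$ and $Y\Theta_S-\Theta_r=\frac12\Theta_Y^2$. Therefore
\[
\frac{\cA^vk_r-\partial_rk_r}{k_r}=\frac{5/4-2q}{r}-\frac{1-q}2\,\Theta_Y^2-b\,\Theta_Y\le4b^2 .
\]
Integrating in $r$ gives $\cA^vU_\eps\le4b^2U_\eps-k_\eps$, and so \eqref{super} holds. Moreover $U_\eps(y)=4\eps^{-1/4}$, and $\sup_\eps U_\eps<\infty$ where $Y\ne0$. While $X\in Q$, the quadratic variation of $Y$ increases strictly. Hence, a.s.\ on $\{\tau\le T\}$, there are rationals $t_0<\tau$ arbitrarily close to $\tau$ at which $Y\ne0$. \qed

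\medskip\noindent\emph{Proof of Proposition {\rm\ref{approach}}.}
Put $\tilde g=g(X)/(s+a)$. From \eqref{nf} and \eqref{fb1},
\[
dz=\Big[\frac1s\big(J+H-\tfrac12GG^*P\big)z-\frac{a}{s(s+a)}\,z-\frac\kappa\Gamma GG^*Pz\Big]dt+G\tilde g\,dW .
\]
Let $V=\langle Pz,z\rangle$. By \eqref{kor}, the first term in the bracket does not contribute to $dV$. So $V$ has drift at most $-2(\kappa/\Gamma)|G^*Pz|^2+C|\tilde g|^2$, and martingale part $2\langle G^*Pz,\tilde g\,dW\rangle$.

Let $\beta(t)=|g(y)|^2/(s+a)^2$, which vanishes if $a=0$. By \eqref{dist} and the choice of $a$,
\[
|\tilde g|^2\le C(\beta+1+V)\le C'\Gamma^{\nu-1}(\Gamma^2+V),\qquad\int_0^h\beta\,dt\le C\Gamma^2 .
\]
Hence, for $C_3$ large, the process
\[
U(t)=e^{-C_3t}\Big(\Gamma^2+V(t)+C_3\int_t^h\beta\,dr\Big)
\]
has drift at most $-2(\kappa/\Gamma)e^{-C_3t}|G^*Pz|^2$, while
\[
d\langle U\rangle\le C\,\Gamma^{\nu-1}\,U\,e^{-C_3t}|G^*Pz|^2\,dt .
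\]
By It\^o's formula, $U^\mu$ is a positive local supermartingale on $[0,h)$ for $\mu=1+c\kappa\Gamma^{-\nu}$, with $c$ small. Thus $\P(\sup U\ge e\,U(0))\le e^{-\mu}$. Since $U(0)\le C\Gamma^2$ and $U\ge c|z|^2$, the claim follows. \qed

\medskip\noindent\emph{Proof of Proposition {\rm\ref{capture}}.}
Since $Jy=0$, we may translate $y$ to $0$, and we may assume $X(0)\ne0$. Write $X=(X_0,\hat X)$, where $X_0$ is the coordinate along $e_{1,1}$, and split the rows of $g$ accordingly as $(g_0,\hat g)$. Then
\[
|g_0(0)|=1,\qquad|\hat g(X)|\le C|X| .
\]
From now on $J,G,H,D_s,P,M$ denote the matrices built from the chains $j\ge2$; they satisfy \eqref{kor}. (If $n=1$, all terms involving these chains are absent.) Introduce the time $r=\kappa^2t$, the Wiener process $\tilde W(r)=\kappa W(t)$, and
\[
Y=\kappa X_0,\qquad Z=\kappa^{-1}D_{\kappa^2}\hat X,\qquad v=\kappa\,(w_0,w).
\]
Equation \eqref{nf} becomes
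\[
dY=w_0\,dr+g_0\,d\tilde W,\qquad dZ=(JZ+Gw)\,dr+G\hat g\,d\tilde W .
\]

\emph{Step 1: the feedback.} For $R\ge0$ and $(R,Z)\ne0$, define $\theta=\theta(R,Z)>0$ by
\begin{equation}\label{theta}
\langle Pz,z\rangle+\frac R\theta=1,\qquad z=D_\theta^{-1}Z .
\end{equation}
The left side decreases from $\infty$ to $0$ as $\theta$ increases. Its derivative is $-\Lambda/\theta$, where $\Lambda=\langle Mz,z\rangle+R/\theta>0$. So $\theta$ is well defined and smooth, and it tends to $0$ exactly when $(R,Z)\to0$. By \eqref{kor} and \eqref{theta}, $|z|\le C$ and
\begin{equation}\label{lam}
1\le\Lambda=1+\langle(M-P)z,z\rangle\le1+C|z|^2 .
\end{equation}
Implicit differentiation gives
\[
\theta_R=\frac1\Lambda,\qquad\nabla_Z\theta=\frac{2\theta}{\Lambda}D_\theta^{-1}Pz,\qquad z_R=-\frac{Hz}{\theta\Lambda}.
\]
We shall use the bounds
\begin{equation}\label{der}
|\theta_{RR}|\le\frac{C|z|^2}\theta,\qquad|G^*\nabla_Z\theta|\le C,\qquad|G^*\nabla_Z\theta_R|+|G^*\nabla_Z^2\theta\,G|\le\frac C\theta .
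\end{equation}
The first follows by differentiating \eqref{lam} in $R$. The others follow from the homogeneity $\theta(\lambda R,D_\lambda Z)=\lambda\theta(R,Z)$, the identity $D_\lambda G=\lambda G$ and the compactness of $\{\theta=1\}$.

Let $\psi(Y)=\log\cosh Y$. Then $\psi''=e^{-2\psi}$ and $\psi'^2=1-e^{-2\psi}$, so
\begin{equation}\label{psi}
\psi'^2+\psi''=1,\qquad2\psi\psi''\le\psi'^2\le2\psi .
\end{equation}
For $\delta\in(0,1]$, to be fixed below, we take
\[
R=\delta\psi(Y),\qquad w_0=-\psi'(Y),\qquad w=-\tfrac12G^*Pz .
\]
This defines $\Psi$, which is smooth for $X\ne0$ and bounded by $C\kappa$. By \eqref{kor},
\[
\langle\nabla_Z\theta,JZ+Gw\rangle=-\langle Mz,z\rangle/\Lambda .
\]

\emph{Step 2: a drift inequality.} We have
\[
dR=\delta\big(-\psi'^2+\tfrac12\psi''|g_0|^2\big)dr+\delta\psi'g_0\,d\tilde W .
\]
As long as $X\ne0$, It\^o's formula gives $d\theta=b\,dr+\Sigma\,d\tilde W$, with
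\[
\Sigma=\Lambda^{-1}\delta\psi'g_0+(G^*\nabla_Z\theta)^*\hat g .
\]
Suppose for the moment that
\begin{equation}\label{region}
|X|\le1,\qquad\tfrac12\le|g_0|^2\le2,\qquad\eta:=|\hat g|/\sqrt\theta\le1 .
\end{equation}
Then $|\Sigma|\le C$. By \eqref{psi}, $2\delta R\psi''\le(\delta\psi')^2\le2\delta\theta$. Using this and \eqref{der}, we get, with $C$ independent of $\delta$,
\begin{align*}
b&\le\frac1\Lambda\Big(-\langle Mz,z\rangle-\delta\psi'^2+\frac\delta2\psi''|g_0|^2\Big)+C\delta|z|^2+C\eta,\\
\frac{|\Sigma|^2}\theta&\ge2\delta\psi''|g_0|^2\,\frac{R}{\theta\Lambda^2}-C\eta .
\end{align*}
By \eqref{theta} and \eqref{lam}, both $1/\Lambda$ and $R/(\theta\Lambda^2)$ differ from $1$ by at most $C|z|^2$. Therefore
\[
b-\frac{3|\Sigma|^2}{8\theta}\le-(c-C\delta)|z|^2-\delta\psi'^2-\frac\delta4\psi''|g_0|^2+C\eta .
\]
Fix $\delta$ with $C\delta\le c$. By \eqref{psi}, the right side is then at most $-\delta/8+C\eta$. Next fix $\lambda>0$ such that $\lambda|\Sigma|^2\le\delta/16$ under \eqref{region}, and let
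\[
f(\theta)=1+\int_0^\theta s^{-3/4}e^{\lambda s}\,ds .
\]
The ratio $f'/f$ is positive, and it tends to $\infty$ at $0$ and to $\lambda$ at $\infty$. So there is $c_1>0$ such that, whenever \eqref{region} holds and $C\eta\le\delta/16$, the drift of $f(\theta)$ satisfies
\begin{equation}\label{drift}
f'(\theta)\Big(b-\frac{3|\Sigma|^2}{8\theta}+\frac\lambda2|\Sigma|^2\Big)\le-\frac\delta{32}f'(\theta)\le-c_1f(\theta).
\end{equation}

\emph{Step 3: the exit estimate.} We have $|Y|\le C(\sqrt\psi+\psi)$, $\delta\psi\le\theta$ and $\hat X=\kappa D_{\theta/\kappa^2}z$. Hence, for $\kappa\ge1$ and $0<\theta\le\kappa$,
\[
|X|\le C(\sqrt\theta+\theta)/\kappa,\qquad\eta\le C\kappa^{-1/2}.
\]
We can therefore choose $\eps_1\le\min\{1,c_1/\lambda\}$, and then $\kappa_*$, so that $|X|<\eps$, \eqref{region} and \eqref{drift} all hold when $\kappa\ge\kappa_*$ and $0<\theta\le\eps_1\kappa$.

At time $0$ we have $R/\kappa\le|X_0|\le\eps'$ and $|\kappa^{-1}D_\kappa\hat X|\le\eps'$. By homogeneity, the initial value of $\theta$ is
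\[
\kappa\,\theta\big(R/\kappa,\ \kappa^{-1}D_\kappa\hat X\big)\le\eps_1\kappa/2,
\]
provided $\eps'$ is small, independently of $\kappa$. Let $\zeta$ be the exit time of $\theta$ from $(0,\eps_1\kappa)$, measured in the time $r$. By \eqref{drift}, localization and Fatou's lemma,
\[
\E\big[e^{c_1(\zeta\wedge\kappa)}f(\theta(\zeta\wedge\kappa))\big]\le f(\eps_1\kappa/2)\le Ce^{\lambda\eps_1\kappa/2}.
\]
If $\zeta>\kappa$, the variable under the expectation is at least $e^{\lambda\eps_1\kappa}$. If $\zeta\le\kappa$ and $\theta(\zeta)=\eps_1\kappa$, it is at least $f(\eps_1\kappa)\ge ce^{3\lambda\eps_1\kappa/4}$. So, outside an event of probability $Ce^{-\lambda\eps_1\kappa/4}$, we have $\zeta\le\kappa$ and $\theta(\zeta)=0$. This means that $X=0$ at the time $t=\zeta/\kappa^2\le1/\kappa$. Increasing $\kappa_*$ absorbs the factor $C$. \qed

\medskip\noindent\emph{Proof of Proposition {\rm\ref{test}}.}
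Fix a rational $t_0$ and an integer $k$. Let $\Omega_k$ be the event that $X(t_0)\in Q$ and $\sup_\eps U_\eps(X(t_0))\le k$. Put
\[
\zeta=\inf\{t\ge t_0:X(t)\notin Q\}\wedge T,\qquad\mathcal I(t)=C\int_{t_0}^t(1+|v|^2)\,dr .
\]
By \eqref{super}, the process $\mathbf 1_{\Omega_k}e^{-\mathcal I(t\wedge\zeta)}U_\eps(X(t\wedge\zeta))$, $t\ge t_0$, is a nonnegative local supermartingale. The maximal inequality gives
\[
\P\big(\Omega_k,\ \mathcal I(T)\le k,\ y\in X([t_0,\zeta])\big)\le\frac{ke^k}{U_\eps(y)},
\]
and the right side tends to $0$ with $\eps$. Since $\mathcal I(T)<\infty$ a.s., a countable union over $t_0$ and $k$ ends the proof. \qed

\section{The case of a surjective control operator}\label{sec:onto}
We return to the original Euclidean norm. Let $L>0$ be a Lipschitz constant of $\sigma$. For $x\ne y$ set
\[
p(\rho)=\inf\{\P(\tau>T):|u|\le\rho\},\qquad I^*=\frac{2\gamma}{L\,(|\sigma(y)|+L|x-y|)} .
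\]
If $\rank\sigma(y)\ge2$, then $p(\rho)=1$ by Theorem \ref{main}. For the other targets we have the following result.

\begin{Theorem}\label{sharp}
Assume {\rm(i)}, \eqref{onto} and $\rank\sigma(y)\le1$. Then
\begin{equation}\label{ld}
\limsup_{\rho\to\infty}\rho^{-1}\log p(\rho)\le-I^* .
\end{equation}
If $\sigma(y)=0$, the same bound holds for $\P(\tau>T)$ under the relay \eqref{relay}. For the scalar equation
\begin{equation}\label{scalar}
dX=\gamma u\,dt+(\sigma_0+LX)\,dW,\qquad\sigma_0\ge0,\quad x>0,\quad y=0,
\end{equation}
one has $\rho^{-1}\log p(\rho)\to-I^*$, so the constant $I^*$ cannot be increased.
\end{Theorem}

\begin{proof}
Here constants may depend on everything except $\rho$. Let $r=|X-y|$, $r_1=|x-y|$ and $\sigma_0=|\sigma(y)|$. Take $r_0=0$ if $\sigma_0=0$, and any $r_0\in(0,r_1)$ otherwise. Fix $r_2>r_1$, $h>0$, $\eps>0$ and $\lambda\in(0,2\gamma)$.

Under \eqref{relay}, and while $r_0<r<r_2$, the drift of $r$ is at most
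\[
-\gamma\rho+|A(t)X|+\frac{|\sigma(X)|^2}{2r}\le-\gamma\rho+C,
\]
and $d\langle r\rangle\le(\sigma_0+Lr)^2dt$. The function $\phi(r)=-1/(L(\sigma_0+\eps+Lr))$ is increasing and concave, and $\phi'(r)(\sigma_0+Lr)^2\le1$. So, for large $\rho$, the drift of $e^{\lambda\rho\phi(r)}$ is at most
\[
\lambda\rho\,\phi'(r)\,e^{\lambda\rho\phi(r)}\big(-\gamma\rho+C+\tfrac12\lambda\rho\big)\le-c\rho^2e^{\lambda\rho\phi(r)} .
\]
Start at any time in $[0,T-h]$ from any point with $r\le r_1$, and stop the supermartingale $e^{c\rho^2t+\lambda\rho\phi(r)}$ when $r$ leaves $(r_0,r_2)$. We find that the probability of not reaching $\{r\le r_0\}$ within time $h$ is at most
\[
e^{\lambda\rho(\phi(r_1)-\phi(r_2))}+e^{C\rho-c\rho^2h}.
\]
Let $\rho\to\infty$, and then $\lambda\uparrow2\gamma$, $\eps\downarrow0$, $r_2\uparrow\infty$. It follows that this probability is at most
\begin{equation}\label{outer}
e^{-(I^*+o(1))\rho},
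\end{equation}
uniformly in the starting time and point. For $\sigma(y)=0$ we take $h=T$ and obtain both upper bounds.

Let now $\rank\sigma(y)=1$. Here $D_\kappa=\kappa I$. We apply Proposition \ref{capture} with $\kappa$ a small multiple of $\rho$. It gives $r_0\in(0,r_1)$, $c>0$ and, for large $\rho$, a feedback which is bounded by $\rho$ on $\{r\le r_1\}$ and has the following property: from $\{r\le r_0\}$ it reaches $y$ within time $C/\rho$, without leaving $\{r<r_1\}$, with probability at least $1-e^{-c\rho}$.

Choose an integer $k\ge I^*/c$ and let $h=T/(2k)$. Use \eqref{relay} until $r\le r_0$. Then use this feedback until $X=y$, or $r=r_1$, or the time $C/\rho\le h$ has elapsed. Repeat this cycle up to $k$ times. If $\tau>T$, then either one of the relay phases lasted longer than $h$, or the second feedback failed $k$ times. By \eqref{outer} and the strong Markov property,
\[
p(\rho)\le k\,e^{-(I^*+o(1))\rho}+e^{-kc\rho},
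\]
which proves \eqref{ld}.

Finally, consider \eqref{scalar} with $|u|\le\rho$. Let $q=\sigma_0+Lx$ and $\mathcal E(t)=\exp(LW(t)-L^2t/2)$. By variation of constants,
\[
\sigma_0+LX(t)\ge V(t):=\mathcal E(t)\Big(q-L\gamma\rho\int_0^t\mathcal E^{-1}ds\Big).
\]
Thus $\tau>T$ whenever $V>\sigma_0$ on $[0,T]$. The diffusion $V$ solves $dV=-L\gamma\rho\,dt+LV\,dW$ and has scale density $S(\xi)=\exp(-2\gamma\rho/(L\xi))\le1$. For large $\rho$ it reaches $\rho^2$ before $\sigma_0$ with probability
\[
\frac{\int_{\sigma_0}^qS\,d\xi}{\int_{\sigma_0}^{\rho^2}S\,d\xi}\ge\frac{\eps}{\rho^2}\exp\Big(-\frac{2\gamma\rho}{L(q-\eps)}\Big),\qquad0<\eps<Lx .
\]
By the explicit formula, once restarted from $\rho^2$ it stays above $\sigma_0$ for a time $T$ with probability tending to $1$ as $\rho\to\infty$. Hence $\liminf\rho^{-1}\log p(\rho)\ge-2\gamma/(Lq)=-I^*$.
\end{proof}

\begin{Remark}
One cannot take $\alpha=1$ in \eqref{mom}. Let $dX=u\,dt+X\,dW$, $x>4$, $y=0$, and suppose that $\E\exp\|u\|_{L^\infty(0,T)}<\infty$. Let $\zeta$ be the first time at which
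\[
U(t)=X(t)^{-1}+\int_0^t|u|X^{-2}ds
\]
equals $\frac14$, and put $\phi=(1+2|u|/X)\mathbf 1_{\{t<\zeta\}}$. Then $\frac12\int_0^T\phi^2dt\le T+\|u\|_{L^\infty}$. By Novikov's criterion, $W-\int\phi\,dt$ is a Wiener process under an equivalent probability $\tilde\P$. Under $\tilde\P$ and before $\zeta$, the drift of $U$ is $-(u+|u|)/X^2\le0$. Hence $\tilde\P(\zeta\le T)\le4/x<1$. Since $X>4$ before $\zeta$, we get $\P(\tau>T)>0$.
\end{Remark}

\section{Examples}\label{sec:ex}
For the planar system
\[
dX_1=u_1\,dt+dW_1,\qquad dX_2=u_2\,dt+X_1\,dW_2,
\]
the coefficient $\sigma$ vanishes nowhere, so \cite[Theorem 2.1]{BT} applies to no target. By Theorem \ref{main}, the points which can be reached within time $T$ are exactly those of the axis $\{y_1=0\}$.

Next take the scalar equation of order $n\ge2$
\[
X^{(n)}+\sum_{i=1}^na_i(t)X^{(i-1)}=\sigma_0(X,X',\dots,X^{(n-1)})\,\dot W+u,
\]
with $a_i$ continuous and $\sigma_0$ Lipschitz. The case of constant $a_i$, linear $\sigma_0$ and $y=0$ is considered in \cite{BT}. Hypotheses (i)--(iii) hold with $\cB$ the last coordinate axis, and $A(0)\cB\not\subset\cB$. Hence a state $y$ can be reached if and only if $\sigma_0(y)=0$. It is then reached at time $T$ with probability one, whether or not it is an equilibrium.

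The last example shows that (iii) cannot be omitted. With $X_1,X_2,u\in\mathbb C$, let
\[
dX_1=X_2\,(dt+dW_1+i\,dW_2),\qquad dX_2=u\,dt .
\]
Hypotheses (i) and (ii) hold, and $\sigma(0)=0$. Under an equivalent probability, $(W_1+t,W_2)$ is a Wiener process on $[0,T]$. Then $X_1$ is a conformal local martingale, and so a time change of a planar Brownian motion. If $X_1(0)\ne0$, it a.s.\ never vanishes, whatever the controller.

\section{Conclusion}
Under (i)--(iii), every target $y\ne x$ is of one of two kinds. If $y+\sigma(y)\R^d$ is a point or a line of controlled equilibria, then $y$ can be reached within time $T$ with probability one, and a feedback bounded by $\rho$ misses it with probability exponentially small in $\rho$. Otherwise every controller with square integrable paths misses it almost surely. Arrival at the prescribed instant $T$ is possible exactly when $\sigma(y)=0$. For surjective $B(t)$ the criterion is $\rank\sigma(y)\le1$, and the best worst-case exponent is $I^*$. Noise which acts outside the range of $B(t)$ is not covered by this classification.

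\end{document}
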